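# Optimal compression of fermionic non-Gaussianity in mixed states, and the cost of learning them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure state of $n$ fermionic modes prepared with $t$ local non-Gaussian gates can be rotated, by a Gaussian unitary, so that all its non-Gaussianity sits on $O(t)$ modes. We determine what becomes of this compression when the input is thermal or the circuit suffers Gaussian noise. For states of min-entropy at most $S\ge2$, the number of modes needed at small trace distance $\varepsilon$ is
$$\Theta\big(\min\{\,n,\ t\sqrt S/\varepsilon,\ t^2/\varepsilon^2\,\}\big).$$
Exact compression therefore fails for a single gate. Approximate compression survives at every temperature, with an optimal size that is quadratic in $t$ and independent of $n$. The same entropy governs tomography. We learn these states in time $\mathrm{poly}(n,1/\varepsilon)\,(2+S/t)^{O(t)}$ with Gaussian measurements on two copies. We also prove an unconditional lower bound that matches the exponent up to a constant. For any unbounded $t$, it stays superpolynomial in $S$ even when $S^{0.99}$ copies can be measured jointly.

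## Introduction

Fermionic Gaussian circuits are classically simulable and become universal once non-Gaussian gates are added. The number $t$ of such gates is thus a natural measure of the complexity of a state. Mele and Herasymenko [1] showed that a pure state prepared with $t$ of them has the form $G(|\phi\rangle\otimes|0^{n-O(t)}\rangle)$ with $G$ Gaussian. From this they obtained a tomography algorithm running in time $\mathrm{poly}(n,2^t)$. Later work has treated unitaries [2], measures of non-Gaussianity [3,4], and structured states with many non-Gaussian blocks [5].

The compression theorem concerns a unitary circuit acting on the vacuum. Experiments start at nonzero temperature, lose particles, and often give access only to a subsystem. None of these effects creates non-Gaussianity, but all of them create entropy. The mixed-state results of [1] assume that the state is already close to compressed form, with almost all modes pure. General mixed Gaussian states ($t=0$) are learnable [6], and a recent bosonic study [7] notes that for mixed states compressibility is an additional promise. We ask:

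> *How many modes does the non-Gaussianity of $t$ gates occupy in a state that carries entropy?*

We answer this up to constant factors. With bounded min-entropy the answer is of order $t/\varepsilon$. It then grows as the square root of the entropy, and saturates at order $t^2/\varepsilon^2$. In a hot system, about $\varepsilon\sqrt n$ gates can spread non-Gaussianity over a constant fraction of all modes. A pure state needs order $n$ gates for this.

Tomography on the compressed modes would therefore cost as much as $\exp(t^2/\varepsilon^2)$. We instead locate a subspace of dimension $O(t)$ that carries all higher cumulants. Estimating the cumulants one by one would cost $n^{O(t)}$, and our algorithm replaces $n$ by $2+S/t$ in this bound. A lower bound shows that this dependence on entropy is necessary.

Several ideas come from earlier work. The compression bounds are quantitative relatives of the Weyl–von Neumann and Kato–Rosenblum theorems [8]. They use Hilbert–Schmidt estimates in the style of Powers and Størmer [9] and a commutator in the style of Putnam [10]. Binning a free spectrum is also central to work on impurity models at equilibrium [11,12]. The algorithm is a fermionic form of non-Gaussian component analysis [13], and fermionic cumulants were used to quantify non-Gaussianity in [14]. The sample lower bound starts from expansions like those of [15,16]. It uses an inequality of Leone and Bittel [4], the large-deviation method of Keyl and Werner [17], and the eigenvalues of the noncommutative Pfaffian [18]. For Gaussian states, limiting the number of jointly measured copies costs polynomial factors [19]. Here the cost becomes superpolynomial.

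The following sections state the results with proof sketches. Full proofs are in the Supplementary Material (SM).

### Preliminaries

Let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators, and put $\gamma(v)=\sum_jv_j\gamma_j$ for $v\in\mathbb R^{2n}$. All states and non-Gaussian gates are *even*, meaning that they commute with parity. For $A\subseteq[2n]$, let $\gamma_A$ be the ordered product. For even $|A|$ put $\Gamma_A=(-i)^{|A|/2}\gamma_A$, so that $Z_j=\Gamma_{\{2j-1,2j\}}$.

The correlation matrix $C(\rho)$ is antisymmetric, with entries $\mathrm{Tr}(\rho\Gamma_{\{j,k\}})$ for $j<k$. Its eigenvalues are $\pm i\lambda_j$, with normal eigenvalues $\lambda_j\in[0,1]$. We write $\omega_C$ for the Gaussian state with correlation matrix $C$. A *Gaussian channel* appends a Gaussian state, applies a Gaussian unitary and discards modes.

Schatten norms are $\|\cdot\|_p$, the operator norm is $\|\cdot\|$, and $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Entropy means min-entropy,
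$$S(\rho)=-\log_2\|\rho\|.$$
It never exceeds the von Neumann entropy, so our upper bounds hold for that entropy too.

We collect the moments of $\rho$ in the exterior algebra $\Lambda(\mathbb R^{2n})$, whose even elements commute:
$$\chi_\rho=\sum_{|A|\text{ even}}\mathrm{Tr}(\rho\Gamma_A)\,e_A,\qquad q_C=\sum_{j<k}C_{jk}\,e_j\wedge e_k,\qquad f_\rho=e^{-q_{C(\rho)}}\chi_\rho .$$
Wick's theorem says $\chi_{\omega_C}=e^{q_C}$, so $f_\rho=1$ exactly for Gaussian states. Let $\omega_C[g]$ be the even operator with moments $e^{q_C}g$.

Orthogonal projection onto a subspace $W$ induces an algebra homomorphism $g\mapsto g|_W$, which corresponds to taking a marginal. We write $|g|_1$ and $|g|_2$ for the coefficient norms in an orthonormal basis. Only the first depends on the basis.

### Structure of $t$-doped mixed states

**Definition 1 ($t$-doped mixed state).** A state is $(t,\kappa)$-doped if it is obtained from a possibly mixed Gaussian state by any number of Gaussian channels and at most $t$ unitary gates, each generated by at most $\kappa$ Majorana operators.

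Throughout, $t\ge1$, $\kappa$ is a constant, and $r=\kappa t$.

**Definition 2 (Compressible mixed state).** A state $\rho$ is $(m,\varepsilon)$-compressible if $d_{\rm tr}(\rho,\,G(\tau\otimes\omega)G^\dagger)\le\varepsilon$ for some Gaussian unitary $G$, some state $\tau$ on at most $m$ modes, and some Gaussian state $\omega$ on the other modes.

**Theorem 3 (Compression).** Let $0<\varepsilon\le1$. Every $(t,\kappa)$-doped state of entropy at most $S$ is $(m,\varepsilon)$-compressible with
$$m=\min\{\,4r+9r\sqrt S/\varepsilon,\ \ 5r^2/\varepsilon^2\,\}.$$

*Proof sketch.* Purify the state and move all Gaussian gates to the input. This input consists of entangled pairs of modes, each described by an angle. Sort the angles into $L$ bins. In each bin the gates touch $O(r)$ directions, and decoupling these from the rest costs $O(\sqrt{r/L})$ in total. At low entropy, all but a few angles are small and the bins can be narrower. See SM II. ∎

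At $S=0$ this recovers the $O(t)$ bound of [1]. Both dependences on $\varepsilon$ are necessary.

**Theorem 4 (Optimality).** There is a constant $c>0$ with the following property. For all $n\ge2t+1$, $S\ge2$ and $0<\varepsilon\le10^{-4}$, some $(t,4)$-doped state on $n$ modes has entropy at most $S$ and is not $(m,\varepsilon)$-compressible for any
$$m<c\,\min\{\,n,\ t\sqrt S/\varepsilon,\ t^2/\varepsilon^2\,\}.$$
It is prepared from a mixed Gaussian state by Gaussian unitaries and $t$ SWAP gates.

*Proof sketch.* Take $2t$ thermally occupied chains, and let one random bit control a kick at the end of each. Fourth cumulants force the chain ends into the compressed block. A commutator identity shows that any small block containing them cuts correlations whose trace norm is proportional to $t$. A suitable Gaussian unitary, used as an observable, detects this cut. See SM II. ∎

Taking $t=1$, $S=2$ and $\varepsilon$ small gives a state with one non-Gaussian gate whose exact compression needs $\Omega(n)$ modes.

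### Learning algorithm

One exact structure survives in mixed states. There is a subspace $V$ of dimension $d=\min\{2r,2n\}$ with $f_\rho\in\Lambda(V)$ (Lemma 11). Let $\partial_a$ denote contraction with $e_a$. For $g\in\Lambda(\mathbb R^{2n})$ define
$$M(g)_{ab}=\langle\partial_ag_{\le d},\,\partial_bg_{\le d}\rangle ,$$
where $g_{\le d}$ is the part of degree at most $d$. The matrix $M(f_\rho)$ is positive semidefinite and supported on $V$.

> **Algorithm 1: Learning a $t$-doped mixed state**
>
> **Input:** $t$, $\kappa$, $\varepsilon$ and copies of $\rho$. Put $\eta=(\varepsilon/(7n\,8^d))^2$.
>
> 1. Find a valid correlation matrix $\hat C$ with $\|\hat C-C(\rho)\|\le\eta/(2n^2)$.
> 2. Using two copies at a time (Lemma 13), estimate each entry of $M(e^{-q_{\hat C}}\chi_\rho)$ to within $\eta$. Call the resulting symmetric matrix $\hat M$.
> 3. Let $W$ be the span of the top $d$ eigenvectors of $\hat M$.
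> 4. In a normal basis of $\hat C|_W$, estimate each nonconstant coefficient of $\chi_\rho|_W$ to within $\eta$. Call the result $\hat\chi$.
>
> **Output:** $\hat C$, $W$ and $\hat f=e^{-q_{\hat C}|_W}\hat\chi$, which specify $\hat\rho=\omega_{\hat C}[\hat f]$.

**Theorem 5 (Learning guarantees).** Let $\rho$ be $(t,\kappa)$-doped with entropy $S$, which need not be known, and let $0<\varepsilon\le1$. With probability at least $1-\delta$, Algorithm 1 achieves $d_{\rm tr}(\hat\rho,\rho)\le\varepsilon$ using
$$\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))\cdot(2+S/t)^{O(t)}$$
copies and time. Each measurement is a Gaussian unitary on at most two copies, followed by occupation readout.

*Proof sketch.* An entry of $M$ is a sum of $n^{O(t)}$ terms. After a balanced beam splitter between two copies, it becomes a simple function of the measured occupations. Modes that are nearly pure and found empty contribute almost nothing. The variance is thus controlled by the number of excitations, which is $O(S+t)$. See SM III. ∎

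The output $\hat\rho$ is Hermitian with unit trace, but need not be positive. Its Majorana moments and the outcome probabilities it assigns to Gaussian measurements can be computed in time $\mathrm{poly}(n,2^t)$, by Lemma 12 and Wick's theorem.

### Sample complexity lower bound

A *$b$-copy protocol* applies arbitrary, adaptively chosen measurements to successive blocks of $b$ copies. It keeps only classical information between blocks, and its running time is unrestricted.

**Theorem 6 (Sample lower bound).** Let $S$ be an integer with $2(t+1)\le S\le n$, and put $D=\lfloor S/(t+1)\rfloor$. Suppose a $b$-copy protocol learns every $(t,4)$-doped state of entropy at most $S$ to trace distance below $1/4$, with probability at least $2/3$. Then it uses at least
$$\frac13\left(\frac{D}{38\,b\ln(D+1)}\right)^{(t+1)/2}$$
copies.

*Proof sketch.* The hard states are proportional to $I+\Gamma_v$, where $\Gamma_v$ is a product of $2t+2$ Majoranas in random directions. Second moments of the likelihood ratio are expectations, in a separable state, of an operator invariant under rotations among the copies. This operator is tiny on representations of small highest weight. The separable state has almost no weight on the others. See SM IV. ∎

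Fix $b\ge2$ and let $S/t$ exceed a sufficiently large constant. Theorems 5 and 6 then show that polynomially many copies suffice if and only if
$$t\log(S/t)=O(\log n).$$
When $S=n$, every unbounded $t$ requires superpolynomially many copies, even for $b=n^{0.99}$.

Some restriction on $b$ is necessary. The purification in Lemma 9 has a circuit of size $\mathrm{poly}(n,t)$. Hypothesis selection over a net [20] therefore succeeds with polynomially many jointly measured copies.

### Conclusions

Entropy alone creates no non-Gaussianity, but it determines how far the non-Gaussianity of a few gates spreads and how hard it is to locate. We have found the optimal compressed size up to constants, and the cost of learning up to the constant in the exponent.

Three questions remain open. We do not know whether single-copy measurements achieve the scaling of Theorem 5. We do not know whether a preparation circuit can be output at the same cost. Finally, Theorem 4 leaves the range $0<S<2$ unresolved.

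---

# Supplementary Material

## I. Preliminaries

Majoranas of different subsystems or copies anticommute. Products of even operators on different subsystems are ordinary tensor products. For two disjoint families $\gamma,\gamma'$ and even $|A|$, reordering gives
$$\prod_{j\in A}(-i\gamma_j\gamma_j')=(-1)^{|A|/2}\,\Gamma_A\Gamma_A'.\tag{S1}$$

**Lemma 7 (Gaussian expectation values).** Let the vectors $y_j,y_j'$ be orthonormal, and let $x_j\in\mathbb C$ with $|x_j|<1$. Put $T=\sum_jx_j(y_jy_j'^T-y_j'y_j^T)$. Then
$$\mathrm{Tr}\Big[\omega_C\prod_j\big(1-ix_j\gamma(y_j)\gamma(y_j')\big)\Big]=\exp\Big(-\frac12\sum_{k\ge1}\frac{\mathrm{Tr}(TC)^k}{k}\Big).$$

*Proof.* For real $x_j$ this is the standard overlap formula $2^n\mathrm{Tr}(\omega_C\omega_T)=\det(1-TC)^{1/2}$ [21]. Both sides are analytic in the $x_j$. ∎

**Lemma 8 (Cross terms on product states; after [4]).** Let $X,Y\ge0$ be even operators on two subsystems with Majoranas $\gamma_j$ and $\gamma_j'$, and let $x_j\ge0$. Then
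$$\Big|\mathrm{Tr}\Big[(X\otimes Y)\prod_j(1-ix_j\gamma_j\gamma_j')\Big]\Big|\le e^{\|x\|^2/2}\,\mathrm{Tr}X\,\mathrm{Tr}Y .$$

*Proof.* Expand the product. Odd subsets contribute zero by parity. By (S1) and Cauchy–Schwarz, the left side is at most $\sqrt{\beta(X)\beta(Y)}$, where $x^A=\prod_{j\in A}x_j$ and
$$\beta(X)=\sum_{|A|\text{ even}}x^A\,\mathrm{Tr}(X\Gamma_A)^2=\mathrm{Tr}\Big[(X\otimes X)\prod_j(1+x_j\gamma_j\gamma_j')\Big].$$
Each $\gamma_j\gamma_j'$ is anti-Hermitian and unitary, so the $j$th factor has norm $(1+x_j^2)^{1/2}$. ∎

**Lemma 9 (Purification).** Every $(t,\kappa)$-doped state $\rho$ on $n$ modes is the marginal of a vector $\Psi=u\Omega$ with the following properties.

1. The even unitary $u$ is generated by the Majoranas of a subspace $V_0$ with $\dim V_0\le r$.
2. The vector $\Omega$ is a product of vacuum modes and a pure Gaussian state on the system and $n$ further modes. The latter has correlation matrix
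$$\mathsf C_\Phi=\begin{pmatrix}J\cos\Phi&\sin\Phi\\-\sin\Phi&-J\cos\Phi\end{pmatrix}.$$

Here, in a suitable basis, $J=\bigoplus_j\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\Phi=\bigoplus_j\varphi_jI_2$, with $\pi/2\ge\varphi_1\ge\dots\ge\varphi_n\ge0$.

*Proof.* Purify all Gaussian inputs and postpone all discarding to the end. Commute the Gaussian unitaries to the input side. Each gate is then generated by at most $\kappa$ rotated Majoranas, which gives (1).

By the modewise decomposition [22], local Gaussian unitaries turn any bipartite pure Gaussian state into a product of entangled mode pairs and unentangled modes. After padding the environment with vacuum modes, this gives (2). ∎

Let $V_1\subseteq\mathbb R^{2n}$ be the sum of the projections of $V_0$ onto the two copies of $\mathbb R^{2n}$ on which $\mathsf C_\Phi$ acts. Thus $\dim V_1\le2r$.

**Lemma 10 (Entropy bounds the angles).** If $S(\rho)\le S$, then $\sum_{j>r}\varphi_j^2\le9S$. Moreover, the normal eigenvalues of $C(\rho)$ satisfy $\sum_j(1-\lambda_j)\le3r+5S$.

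*Proof.* Let $y_j,s_j$ be the eigenvectors and eigenvalues of the compression of $\sin\Phi$ to $V_1^\perp$. Let primes denote the $n$ paired environment modes. Put $x_j=s_j/5$ and
$$X=\prod_j\big(1-ix_j\gamma(y_j)\gamma'(y_j)\big).$$
This operator is positive and commutes with $u$.

The leading Schmidt term of $\Psi$ is a product vector $\psi$ with $|\langle\psi|\Psi\rangle|^2\ge2^{-S}$. Its factors can be chosen with definite parity. Cauchy–Schwarz gives
$$2^{-S}\le\langle\psi|X|\psi\rangle\,\langle\Omega|X^{-1}|\Omega\rangle .$$
Lemma 8 bounds the first factor by $e^{\|x\|^2/2}$.

To obtain $X^{-1}$, negate every $x_j$ and multiply by $\prod_j(1-x_j^2)^{-1}\le e^{25\|x\|^2/24}$. In Lemma 7, the term $k=1$ is then $-\sum_jx_js_j$. The other terms total at most $\|T\|_2^2/(4(1-\|T\|))\le\frac58\|x\|^2$. Altogether $2^{-S}\le e^{-\|s\|^2/9}$, so $\|s\|^2\le7S$.

Cauchy interlacing gives $2\sum_{j>r}\sin^2\varphi_j\le7S$. The first claim follows from $\varphi\le\frac\pi2\sin\varphi$.

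The forms $C(\rho)$ and $J\cos\Phi$ agree on a subspace of codimension at most $r$. Their difference has rank at most $2r$ and trace norm at most $4r$. Hence $\sum_j(1-\lambda_j)\le2r+\sum_j(1-\cos\varphi_j)\le3r+5S$. ∎

## II. Structure of $t$-doped mixed states

### Compression: proof of Theorem 3

Fix integers $h\ge0$ and $L\ge1$, and suppose $\varphi_j\le\varphi_*$ for all $j>h$. Divide $[0,\varphi_*]$ into $L$ equal intervals. Let $E_a$ project onto the modes $j>h$ whose angles lie in interval $a$.

Let $K$ be spanned by the first $h$ modes and all the spaces $E_aV_1+JE_aV_1$. It contains $V_1$, is invariant under $J$, and comprises at most $h+2rL$ modes. Let $P$ project onto $K$, put $Q=1-P$, and define
$$\Phi'=P\Phi P+Q\Phi Q.$$

Let $\Phi_0$ be obtained from $\Phi$ by rounding each angle with $j>h$ to the midpoint of its interval. Then $\Phi_0$ commutes with $P$. The matrix $(\Phi-\Phi_0)P$ has rank at most $4rL$ and norm at most $\varphi_*/(2L)$. Therefore
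$$\|\Phi-\Phi'\|_2^2=2\|Q(\Phi-\Phi_0)P\|_2^2\le2r\varphi_*^2/L .$$

Since $\Phi'$ commutes with $J$, the matrix $\mathsf C_{\Phi'}$ is antisymmetric and squares to $-1$. Together with the vacuum modes, it defines a pure Gaussian state $\Omega'$. We have
$$\|\mathsf C_\Phi-\mathsf C_{\Phi'}\|_2^2=2\|e^{i\Phi}-e^{i\Phi'}\|_2^2\le4r\varphi_*^2/L .$$
Let $\mathcal N$ be the number operator whose vacuum is $\Omega$. Then
$$1-|\langle\Omega|\Omega'\rangle|^2\le\langle\Omega'|\mathcal N|\Omega'\rangle=\tfrac18\|\mathsf C_\Phi-\mathsf C_{\Phi'}\|_2^2\le\frac{r\varphi_*^2}{2L}.\tag{S2}$$

In $\Omega'$, the modes $K^\perp\oplus K^\perp$ form a tensor factor on which $u$ acts trivially. So the system marginal of $u\Omega'$ is a state on $K$ times a Gaussian state on $K^\perp$. Its squared trace distance from $\rho$ is bounded by (S2).

It remains to choose the parameters.

- Take $h=0$, $\varphi_*=\pi/2$ and $L=\lceil\pi^2r/(8\varepsilon^2)\rceil$. This uses at most $5r^2/\varepsilon^2$ modes.
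- Take $L=\max\{1,\lceil3\sqrt S/\varepsilon\rceil\}$ and $h=r+rL$. Lemma 10 allows $\varphi_*^2=9S/(rL)$. This uses at most $r+3rL\le4r+9r\sqrt S/\varepsilon$ modes.

In both cases (S2) is at most $\varepsilon^2$. If $h\ge n$ there is nothing to prove. ∎

### Optimality: proof of Theorem 4

**The state.** Take $2t$ chains of $\ell$ modes each and one flag mode, and leave all other modes empty. Let $J$ be the vacuum correlation matrix. Real $n\times n$ matrices act on $\mathbb R^{2n}$ by tensoring with $I_2$, and so commute with $J$.

Let $H$ be the adjacency matrix of the chains, and let $0<p\le1/4$. Put $N=p(2+H)/4$ on the chains and $N=0$ elsewhere. Then $0\le N\le p$. Define
$$B=J(1-2N),\qquad\sigma_0=\omega_B .$$
This state has one-body density matrix $N$ and mean particle number $\nu=t\ell p$.

Let $e,e'$ be the Majorana directions of the flag, and $x_c,x_c'$ those of the first mode of chain $c$. Let $\sigma_1=\omega_{B_1}$ be obtained from $\sigma_0$ by reversing the signs of $e$ and of every $x_c$. Our state is
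$$\rho=\tfrac12(\sigma_0+\sigma_1).$$

To prepare it, make the flag maximally mixed and pair up the chains. For each pair, apply $i\gamma(x_c)\gamma(x_{c'})$ controlled on the flag. These $t$ gates are controlled-$Z$ gates in a rotated basis, so each equals SWAP up to Gaussian unitaries. Since $-\log_2(1-x)\le2x$ for $0\le x\le1/2$, we have $S(\rho)\le1+2\nu$.

Suppose $d_{\rm tr}(\rho,\rho')\le\varepsilon$, where $\rho'=G(\tau\otimes\omega)G^\dagger$ and $\tau$ occupies a subspace $K$ of dimension $2m$. Let $P$ project onto $K$, and put $Q=1-P$ and $R=P-Q$.

**Step 1: $K$ nearly contains the flag and the chain ends.** View the degree-four part of $f_\rho$ as an alternating form $f_4$. It is a fourth moment minus three products of second moments. On unit vectors it therefore differs from the corresponding form of $\rho'$ by at most $2\varepsilon+3\cdot4\varepsilon=14\varepsilon$.

Since $f_{\rho'}\in\Lambda(K)$, we get $|f_4|\le14\varepsilon$ on unit vectors whenever one argument lies in $K^\perp$.

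For our state, $f_\rho=\cosh q_\Xi$ with $\Xi=(B-B_1)/2$. Thus $f_4(y_1,\dots,y_4)=\mathrm{Pf}(y_i^T\Xi y_j)$, which gives
$$f_4(y,e',x_c,x_c')=(1-p)\,y\cdot e,\qquad f_4(y,e,x_c,x_c')=-(1-p)\,y\cdot e',$$
$$f_4(y,x_c,e,e')=y\cdot Bx_c .$$
Also $\|Bx_c+(1-p)x_c'\|\le p/2$. Consequently
$$\|Qe\|,\ \|Qe'\|\le19\varepsilon,\qquad\|Qx_c'\|\le1/2 .\tag{S3}$$

**Step 2: $R$ nearly preserves $\sigma_0$.** A superscript $R$ denotes conjugation by the Gaussian unitary of $R$. It fixes $\rho'$, so $\|\rho-\rho^R\|_1\le4\varepsilon$.

Let $\Pi=(1-i\gamma(e)\gamma(e'))/2$. Then $\sigma_0=2\Pi\rho$, and (S3) gives $\|\Pi-\Pi^R\|\le38\varepsilon$. Hence
$$\|\omega_B-\omega_{RBR}\|_1\le84\varepsilon .\tag{S4}$$

**Step 3: a small $K$ cuts many correlations.** For a matrix $X$, let $X_\pm=(X\pm J^TXJ)/2$ be its parts commuting and anticommuting with $J$. Put $\Delta=B-RBR$. Then $R_+^2+R_-^2=1$ and
$$\Delta_+=B-R_+BR_+-R_-BR_-,\qquad\Delta_-=-R_+BR_--R_-BR_+ .$$
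It follows that
$$\mathrm{Tr}(J^T\Delta_+)=2\,\mathrm{Tr}[R_-^2(1-2N)]\ge\|R_-\|_2^2,$$
$$R_+\Delta_+=[R_+,B]+R_-^2BR_+-R_+R_-BR_- .$$
The first line gives $\|R_-\|_2^2\le\|\Delta_+\|_1$. Therefore
$$\|\Delta_-\|_2^2\le4\|\Delta_+\|_1,\qquad\|[R_+,B]\|_1\le3\|\Delta_+\|_1 .\tag{S5}$$

Define $F_0$ on each chain by $(F_0)_{j,j+1}=-(F_0)_{j+1,j}=1-j/\ell$, with all other entries zero. Direct multiplication gives
$$[F_0,H]=2P_1+E,$$
where $P_1$ projects onto the first modes of the chains. Within a chain, $E$ has entries $-2/\ell$ on the diagonal and $1/\ell$ at distance two. So $\|E\|\le4/\ell$.

Assume $m\le t\ell/8$. By (S3), $\mathrm{Tr}(P[F_0,H])\ge3t-8m/\ell\ge2t$. The matrix $F=JF_0$ commutes with $J$, has norm at most $2$, and satisfies $[B,F]=-\frac p2[F_0,H]$. Using $R=2P-1$ and (S5),
$$2pt\le|\mathrm{Tr}(R[B,F])|=|\mathrm{Tr}([R_+,B]F)|\le6\|\Delta_+\|_1 .\tag{S6}$$

**Step 4: the cut is detectable.** Let $U$ be the partial isometry in the polar decomposition of $\Delta_+$. It is real, antisymmetric, and commutes with $J$. Put
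$$s=\min\Big\{\frac1{10\sqrt{1+\nu}},\ \frac1{4\|\Delta_+\|_1}\Big\},\qquad y=s\|\Delta_+\|_1\le\frac14 .$$
Apply Lemma 7 with $T=isU$, and call the product operator $X$.

We have $X/\|X\|=e^{i\theta O}$ with $\theta=\arctan s$. Up to an additive constant, $O=2\sum_{jk}h_{jk}a_j^\dagger a_k$ with $\|h\|\le1$, because $U$ commutes with $J$. By Wick's theorem, the variance of $O$ in $\sigma_0$ is $4\,\mathrm{Tr}[Nh(1-N)h]\le4\nu$, with the trace taken over $n\times n$ matrices. Hence
$$|\mathrm{Tr}(\omega_BX)|/\|X\|\ge1-2s^2\nu\ge0.98 .$$

Let $z$ be the difference of the exponents in Lemma 7 for $B$ and $B'=RBR$. The term $k=1$ has modulus $y/2$, since $\mathrm{Tr}(U\Delta_-)=0$.

For $k\ge2$, replacing $B$ by $B'_+$ changes $\mathrm{Tr}(TB)^k$ by at most $ks^k\|\Delta_+\|_1$. Next consider the function $\alpha\mapsto\mathrm{Tr}(T(B_+'+\alpha B_-'))^k$. It is even, by conjugation with $J$. On $[-1,1]$ we have $\|B_+'+\alpha B_-'\|\le1$, so its second derivative is at most $k(k-1)s^k\|\Delta_-\|_2^2$ in modulus.

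By (S5), the terms $k\ge2$ thus contribute at most
$$\tfrac12\|\Delta_+\|_1\sum_{k\ge2}(2k-1)s^k\le y/4 .$$
So $y/4\le|z|\le3/16$. This gives $|1-e^{-z}|\ge|z|(1-|z|)\ge y/5$, and hence $\|\omega_B-\omega_{B'}\|_1\ge y/6$.

By (S4), $y\le504\varepsilon<1/4$. So $s$ equals the first entry of the minimum, and (S6) yields
$$pt\le15120\,\varepsilon\sqrt{1+\nu}.\tag{S7}$$

**Step 5: parameters.** Let $m_0=\min\{n,\,t\sqrt S/\varepsilon,\,t^2/\varepsilon^2\}$, and let $c_1\le1/3$ be a small constant. Put
$$\ell=\max\{1,\lfloor c_1m_0/t\rfloor\},\qquad p=\min\{1/4,\ S/(4t\ell)\}.$$
The construction fits in $n$ modes and has entropy at most $1+S/2\le S$.

If $c_1m_0<t$, then (S3) already gives $2m=\mathrm{Tr}P\ge3t/2>3c_1m_0/2$. Otherwise $t\ell\le c_1m_0$, and there are two cases.

- If $p=1/4$, then $pt=t/4$ while $1+\nu\le2t\ell\le2c_1t^2/\varepsilon^2$.
- If $p=S/(4t\ell)$, then $pt\ge\varepsilon\sqrt S/(4c_1)$ while $1+\nu\le S$.

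For small enough $c_1$, both cases violate (S7). Hence $m>t\ell/8\ge c_1m_0/16$. ∎

## III. Tomography algorithm

### Useful lemmas and subroutines

**Lemma 11 (Cumulant subspace).** If $\rho$ is $(t,\kappa)$-doped, then $f_\rho\in\Lambda(V)$ for a subspace $V$ of dimension $d$. Moreover $|f_\rho|_2\le|f_\rho|_1\le4^d$ in a suitable basis.

*Proof.* Let $\mathsf C$ be the correlation matrix of $\Omega$ in Lemma 9. Since $\mathsf C^2=-1$, the space $V_0+\mathsf CV_0$ is invariant under $\mathsf C$. It has dimension at most $2r$. So $\Psi$ is a state on this space times a Gaussian state, which is the compression of [1].

Restricting to the system gives $\chi_\rho=g\,e^{q}$, with $q$ of degree two and $g\in\Lambda(V)$ for some $V$ of dimension $d$. If $g_2$ is the degree-two part of $g$, then $q_{C(\rho)}=q+g_2$. Hence $f_\rho=ge^{-g_2}\in\Lambda(V)$.

Finally, write $f_\rho=e^{-q_{C(\rho)}|_V}\chi_\rho|_V$. In a normal basis of $C(\rho)|_V$, the two factors have $|\cdot|_1$ at most $2^{d/2}$ and $2^d$. This norm is submultiplicative. ∎

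**Lemma 12 (Coefficients control the trace norm).** In any orthonormal basis,
$$\omega_C[e_A]=(-i)^{|A|/2}\,2^{-|A|}\sum_{A'\subseteq A}\pm\,\gamma_{A'}\,\omega_C\,\gamma_{A\setminus A'} .$$
Hence $\|\omega_C[g]\|_1\le|g|_1$. For any number operator $\mathcal N$ and $0\le x\le1$,
$$|\mathrm{Tr}(e^{x\mathcal N}\omega_C[g])|\le\mathrm{Tr}(e^{x\mathcal N}\omega_C)\sum_A|g_A|e^{|A|/2}.$$

*Proof.* The operator $\frac12(\gamma_j\gamma_A+(-1)^{|A|}\gamma_A\gamma_j)$ equals $\gamma_j\gamma_A$ if $j\notin A$, and vanishes otherwise. This is exterior multiplication by $e_j$, and iterating it gives the formula. The last bound follows from $\|e^{\pm x\mathcal N/2}\gamma(v)e^{\mp x\mathcal N/2}\|=e^{x/2}$ for unit $v$. ∎

Assume that step 1 of the algorithm succeeds. Write $f=f_\rho$ and $\tilde f=e^{-q_{\hat C}}\chi_\rho$. Then
$$\tilde f=e^{q_{C(\rho)}-q_{\hat C}}f,\qquad|q_{C(\rho)}-q_{\hat C}|_1\le\eta\ \text{ in every orthonormal basis}.\tag{S8}$$

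**Lemma 13 (Two-copy estimator).** Each entry of $M(\tilde f)$ has an unbiased estimator with second moment $(2+S/t)^{O(t)}$. It uses $O(d)$ Gaussian measurements on two copies and polynomial classical time.

*Proof.* Work in a normal basis of $\hat C$, with normal eigenvalues $\hat\lambda_j$. By Lemma 10,
$$\hat\nu:=\sum_j(1-\hat\lambda_j)\le\min\{n,\ 3r+5S+1\}.$$
The coefficient $\tilde f_A$ is the expectation of $\Gamma_A$ with each complete pair $Z_j$ replaced by $Z_j-\hat\lambda_j$.

The entry $M_{ab}$ is a signed sum of the products $\tilde f_{A\cup a}\tilde f_{A\cup b}$, over odd sets $A$ avoiding $a,b$ with $|A|<d$. Each product is an expectation in $\rho\otimes\rho$.

Call the modes containing $a$ or $b$ *special*, and order them first. Fix the part of $A$ on the special modes, which fixes the sign. Sum over all choices of $k$ further indices on the other modes. Reordering as in (S1) produces a phase that depends only on $k$ and the fixed part. The observable on the other modes is
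$$O_k=\text{coefficient of }z^k\text{ in }\prod_{j\text{ not special}}(1+zH_j-z^2Y_j),$$
where
$$H_j=i\gamma_{2j-1}\gamma_{2j-1}'+i\gamma_{2j}\gamma_{2j}',\qquad Y_j=(Z_j-\hat\lambda_j)(Z_j'-\hat\lambda_j).$$
Thus $M_{ab}$ is a sum of $O(d)$ expectations with bounded coefficients. Each observable is some $O_k$, with $k\le d$, times an even Majorana monomial on the special modes of the two copies.

Let $n_j\in\{0,1,2\}$ count the particles in the two copies of mode $j$. The eigenvalues of $H_j$ and $Y_j$ are:

| $n_j$ | $H_j$ | $Y_j$ |
|---|---|---|
| 0 | $0$ | $(1-\hat\lambda_j)^2$ |
| 1 | $\pm2$ | $-(1-\hat\lambda_j^2)$ |
| 2 | $0$ | $(1+\hat\lambda_j)^2$ |

A balanced beam splitter on each pair diagonalizes both operators. A permutation of Majoranas diagonalizes the special monomial. So one Gaussian measurement suffices for each term.

Put $z=d/(8(d+\hat\nu))\le1/8$. By the table, the measured value obeys
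$$|O_k|\le z^{-d}\prod_j(1+z|H_j|+z^2|Y_j|)\le z^{-d}\exp\Big(z\hat\nu+4z\sum_jn_j\Big).$$
Its second moment is at most $z^{-2d}e^{2z\hat\nu}\,(\mathrm{Tr}\,\rho e^{8z\mathcal N})^2$, where $\mathcal N$ counts particles in this basis.

Now $\rho=\omega_{\hat C}[\tilde f]$, and $\mathrm{Tr}(\omega_{\hat C}e^{8z\mathcal N})\le e^{8z\hat\nu}\le e^d$. The weighted norm in Lemma 12 is submultiplicative. By (S8) and Lemma 11, it is $2^{O(d)}$ for $\tilde f$ in a suitable basis. The second moment is therefore $(2+\hat\nu/d)^{O(d)}$. ∎

### Proof of correctness (Theorem 5)

In step 1, estimate the entries of $C(\rho)$ and truncate the normal eigenvalues at one. Truncation at most doubles the error. Step 2 is carried out in a normal basis of $\hat C$, using Lemma 13 and medians of means. Step 4 measures at most $2^d$ monomials. Since $1/\eta=\mathrm{poly}(n,1/\varepsilon)2^{O(d)}$, all steps succeed with probability $1-\delta$ at the stated cost.

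By (S8) and Lemma 11, in a suitable basis,
$$|\tilde f-f|_2\le|\tilde f-f|_1\le2\eta4^d.\tag{S9}$$
So the entries of $M(\tilde f)$ and $M(f)$ differ by at most $8\eta16^d$. Hence $\|\hat M-M(f)\|\le\zeta:=18n\eta16^d$.

Since $M(f)$ has rank at most $d$, Weyl's inequality gives $v^TM(f)v\le2\zeta$ for every unit $v\perp W$. In a basis adapted to $W$,
$$\big|f-f|_W\big|_2^2\le\sum_{e_a\perp W}|\partial_af|_2^2\le4n\zeta .$$
This difference lies in $\Lambda(V+W)$, which has dimension at most $4^d$. In a basis adapted to $V+W$ we get
$$\big|f-f|_W\big|_1\le2^d\sqrt{4n\zeta}\le9n\,8^d\sqrt\eta .\tag{S10}$$

In the basis of step 4, the errors in $\hat\chi$ and $\hat C$ give
$$\big|\hat f-f|_W\big|_1\le2^{d/2}\,2^d(\eta+2\eta)\le3\eta4^d .\tag{S11}$$

Apply Lemma 12 to (S9), (S10) and (S11), each in its own basis. Since $\rho=\omega_{\hat C}[\tilde f]$, we conclude that $\|\hat\rho-\rho\|_1\le14n\,8^d\sqrt\eta=2\varepsilon$. ∎

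## IV. Sample complexity lower bound

We may assume $n=S$, leaving any further modes empty. Put $k=t+1$, and choose $2k$ disjoint blocks of $D$ Majoranas. Draw independent uniform unit vectors $v_j$, one in each block, and set
$$\Gamma_v=(-i)^k\gamma(v_1)\cdots\gamma(v_{2k}),\qquad\rho_v=\frac{I+\Gamma_v}{2^n},\qquad\rho_0=\frac I{2^n}.$$
Then $d_{\rm tr}(\rho_v,\rho_0)=1/2$.

Each $\rho_v$ is $(t,4)$-doped. Start from the Gaussian state $(I+Z_1)/2^n$. A gate $\exp(\frac{i\pi}4\gamma_a\gamma_b\gamma_c\gamma_e)$ sharing exactly one Majorana with the current monomial raises its degree by two. After $t$ such gates, a Gaussian rotation gives $\rho_v$.

**Lemma 14 (Gaussian states against separable states).** Let $\xi_x$ be even states on $N$ modes, with probabilities $w_x$ such that $\sum_xw_x\xi_x=I/2^N$. Put $\Sigma=\sum_xw_x\,\xi_x\otimes\xi_x$. If $\|C\|\le1/2$, then
$$4^N\,\mathrm{Tr}(\Sigma\,\omega_C)\le e^{\|C\|_2^2}.$$

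*Proof.* Write $C=(C_1\oplus C_2)+C_\times$, with $C_\times$ block off-diagonal. Each part has norm at most $1/2$.

Let $\mathcal E_i$ mix subsystem $i$ with $\omega_{2C_i}$ on a balanced beam splitter and discard one output. Comparing correlation matrices gives
$$\omega_C=(\mathcal E_1\otimes\mathcal E_2)(\omega_{2C_\times}).$$
The operators $\mathcal E_i^*(\xi_x)$ are even and positive, with trace $2^N\mathrm{Tr}(\xi_x\omega_{C_i})$. Apply Lemma 8 to them, in singular bases of the off-diagonal block of $2C_\times$:
$$4^N\mathrm{Tr}[(\xi_x\otimes\xi_x)\omega_C]\le e^{\|C_\times\|_2^2}\prod_{i=1,2}2^N\mathrm{Tr}(\xi_x\omega_{C_i}).$$
Average over $x$ and use Cauchy–Schwarz, together with
$$\sum_xw_x\big(2^N\mathrm{Tr}\,\xi_x\omega_{C_i}\big)^2\le2^N\mathrm{Tr}\,\omega_{C_i}^2\le e^{\|C_i\|_2^2/2}.\qquad∎$$

**Lemma 15 (Second moment).** Let $1\le m\le D$. Let $\xi_x$ be states on $m$ copies whose average under $w_x$ is maximally mixed. Then
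$$\mathbb E_v\sum_xw_x\,\mathrm{Tr}(\xi_x\Gamma_v^{\otimes m})^2\le\left(\frac{38\,m\ln(D+1)}D\right)^{km}.$$

*Proof.* Replacing each $\xi_x$ by its even part changes nothing. Form $\Sigma$ as in Lemma 14. Let $\gamma^a$, for $a\in[2m]$, be the Majoranas of copy $a$, and put $z_i(v)=-i\gamma^{2i-1}(v)\gamma^{2i}(v)$. By (S1), the left side equals $|\mathrm{Tr}(\Sigma\mathcal A)|$, where
$$\mathcal A=\prod_{j=1}^{2k}\mathcal A_j,\qquad\mathcal A_j=\mathbb E_{v_j}\prod_{i=1}^mz_i(v_j).$$

**Symmetry.** The operators $\sum_{s\in\text{block }j}\gamma_s^a\gamma_s^{a'}$, for $a\ne a'$, generate a representation of $\mathcal G=\mathrm{Spin}(2m)^{2k}$ by Gaussian unitaries. It rotates the copy index separately in each block. It fixes each product $\gamma^1(v_j)\cdots\gamma^{2m}(v_j)$, and so commutes with $\mathcal A$.

Decompose the Hilbert space into orthogonal irreducible subspaces on each of which $\mathcal A$ is a scalar. The commuting generators
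$$h_{ji}=\sum_{s\in\text{block }j}z_i(e_s)$$
have eigenvalues in $\{-D,-D+2,\dots,D\}$. In an irreducible subspace, let $\psi$ be a joint eigenvector with the lexicographically largest list $\mu=(\mu_{ji})$. Then $\mu/2$ is the highest weight.

There are $2km(m-1)$ positive roots, and each contributes a factor of at most $D+1$ to Weyl's dimension formula. So the subspace has dimension at most $d_*=(D+1)^{2km(m-1)}$. There are at most $(D+1)^{2km}$ possible lists $\mu$.

**Eigenvalues.** We claim the following Pfaffian eigenvalue formula (compare [18]), and prove it directly:
$$\mathcal A_j\psi=\prod_{i=1}^m\frac{\mu_{ji}+2(m-i)}{D+2(m-i)}\;\psi .\tag{S12}$$
Replace $v_j$ by a standard Gaussian vector $g\in\mathbb R^D$. This multiplies $\mathcal A_j$ by $\mathbb E\|g\|^{2m}$, which is the denominator.

Fix $i$, and put $c_s=(\gamma_s^{2i-1}+\sqrt{-1}\,\gamma_s^{2i})/2$ and $Y=\prod_{i'>i}z_{i'}(g)$. We have
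$$z_i(g)=\sum_{s,s'}g_sg_{s'}(\delta_{ss'}-2c_s^\dagger c_{s'}).$$
Gaussian integration by parts gives
$$\mathbb E[z_iY]=h_{ji}\,\mathbb EY+\mathbb E\nabla^2Y-2\,\mathbb E\big[(c^\dagger\!\cdot\nabla)(c\cdot\nabla)Y\big].$$
By homogeneity, $\mathbb E\nabla^2Y=\mathbb E[g\cdot\nabla Y]=2(m-i)\,\mathbb EY$.

Every term of $(c\cdot\nabla)Y$ can be written with a rightmost factor $\sum_sc_s\gamma_s^a$, for some $a>2i$. This factor preserves the irreducible subspace, commutes with the earlier generators, and raises $h_{ji}$ by two. It therefore annihilates $\psi$.

As $h_{ji}$ commutes with $Y$, we obtain
$$\mathbb E[z_iY]\,\psi=(\mu_{ji}+2(m-i))\,\mathbb E[Y]\,\psi .$$
Induction on $i$ proves (S12).

By the arithmetic–geometric mean inequality and $m\le D$, the eigenvalue $a_\mu$ of $\mathcal A$ satisfies
$$|a_\mu|\le D^{-km}\left(\frac{\|\mu\|^2}{kmD}+8m\right)^{km}.\tag{S13}$$

**Distribution of the highest weight.** Let $\Pi_\mu$ project onto the sum of the subspaces with list $\mu$, and put $p_\mu=\mathrm{Tr}(\Sigma\Pi_\mu)$. Set $x=\mu/(5D)$. Schur's lemma gives
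$$\mathbb E_{G\in\mathcal G}\,Ge^{x\cdot h}G^\dagger\ge e^{x\cdot\mu}\,\Pi_\mu/d_* .$$

With $N=nm$, each operator $Ge^{x\cdot h}G^\dagger$ equals $\prod_{j,i}(\cosh x_{ji})^D\cdot4^N\omega_C$ for some $C$ with $\|C\|\le1/5$ and $\|C\|_2^2\le2D\|x\|^2$. By Lemma 14, its expectation in $\Sigma$ is at most $e^{5D\|x\|^2/2}$. Hence
$$p_\mu\le d_*\,e^{-\|\mu\|^2/(10D)}.$$

Summing over lists shows that $\|\mu\|^2/(10D)$ is stochastically dominated by $2km^2\ln(D+1)+\mathsf E$, where $\mathsf E$ is a standard exponential variable. The $L^{km}$ norm of $\mathsf E$ is at most $km$. By Minkowski's inequality and (S13),
$$\sum_\mu p_\mu|a_\mu|\le D^{-km}\big(20m\ln(D+1)+10+8m\big)^{km}.$$
Since $D\ge2$, the lemma follows. ∎

### Proof of Theorem 6

Put $\theta=(38\,b\ln(D+1)/D)^{k/2}$. Suppose the protocol uses $R\ge1$ blocks, with $Rb\theta<1/3$. Then $b\theta<1$, and in particular $b\le D$.

Consider a measurement $\{E_x\}$ on one block. Let $w_x=\mathrm{Tr}E_x/2^{nb}$ and $\xi_x=E_x/\mathrm{Tr}E_x$. Outcome $x$ has probability $w_x$ under $\rho_0$. Under $\rho_v$ it has probability
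$$w_x\sum_{A\subseteq[b]}\mathrm{Tr}(\xi_x\Gamma_v^{\otimes A}).$$
Apply Lemma 15 and Cauchy–Schwarz to the marginals of $\xi_x$ on each nonempty $A$. The total variation distance between the two outcome distributions, averaged over $v$, is at most
$$\tfrac12\big((1+\theta)^b-1\big)\le b\theta .$$

For the whole protocol, compare hybrids that use $\rho_0$ in the first $j$ blocks and $\rho_v$ afterwards. Consecutive hybrids differ in one block. The history before that block is generated by $\rho_0$, so it is independent of $v$ and the one-block bound applies.

The averaged distance between the full transcripts is thus at most $Rb\theta<1/3$. A successful learner distinguishes $\rho_0$ from every $\rho_v$ with advantage at least $1/3$, which is a contradiction. Therefore $Rb\ge1/(3\theta)$. ∎
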